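\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\sd}{sd}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\overset{\prob}{\longrightarrow}}
\newcommand{\RA}{\operatorname{RankAccuracy}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Rank consistency in kinetic systems: A short proof through residual norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability across experiments is a natural criterion for choosing among kinetic models. The rank consistency theorem of Pfister, Bauer and Peters states that their method, CausalKinetiX, eventually puts invariant models ahead of all others and singles out the causal variables. We give a short proof based on the triangle inequality and a count of repetitions. It needs neither symmetric nor sub-Gaussian noise, and no closedness of the models. The original argument uses a moment bound that does not follow from its hypotheses, and we show by example that the printed statement is false without some such condition. Our proof gives all the original conclusions whenever that bound holds. It also gives them without assuming the bound if the number of time points grows faster than the logarithm of the number of repetitions.
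\end{abstract}

\section*{Introduction}

The differential equation that governs a chemical or biological quantity often has to be selected from noisy time courses. A classical strategy smooths the observations and then matches derivatives \citep{varah} or integrals \citep{dattner}. When several experiments are available, one can also require a single equation to hold in all of them. This invariance principle underlies causal prediction for static data \citep{icp} and has a counterpart for dynamical systems \citep{chapter}.

\citet{pbp} combine the two ideas in CausalKinetiX. Each observed trajectory is smoothed twice, once freely and once with the derivatives prescribed by a candidate model, and the model is scored by the relative loss of fit. The score has since been used with nonparametric models by \citet{dai}. Its theoretical support is Theorem~1 of \citet{pbp}, and the only proof known to us is the original one. That proof uses five lemmas to find the limit of the constrained smoother under every model, to separate it from the truth when the model is wrong, and to control products of the smoother with the noise.

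Here, we show that these steps can be bypassed. The proof is in SI~\ref{sec:main}. A separate part, SI~\ref{sec:C4}, explains why the statement needs one additional condition, and is not used in the proof.

\section*{Results}

\paragraph{Residual norms instead of fitted curves.}
The derivative constraints determine the second smoother up to an additive constant and a small uniform error. For a lower bound on its residual norm we can minimize over the constant, so we never need to know which constant the smoother picks. The triangle inequality then replaces the random fit by a deterministic curve \emph{before} any square is expanded. What remains is the empirical variance of the noise minus a fixed function $F$, the integrated error of the model. It exceeds the noise variance in the limit unless $F$ is constant. An upper bound is needed only for invariant models, where one competitor in the optimization suffices.

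\paragraph{Counting instead of concentration.}
The score is an average of nonnegative terms. It therefore stays away from zero as soon as half of the repetitions in one experiment are fitted badly. No limit, moment bound or concentration is needed for the score of a non-invariant model.

\paragraph{Scope of the theorem.}
Each term of the score is divided by a residual sum of squares. In the proof of their Claim~1, \citet{pbp} infer that these ratios have bounded second moments from the boundedness of the fits and the convergence of the expected denominator. This inference is not valid, since the denominator can occasionally be tiny. In Proposition~\ref{prop:counter}, every printed hypothesis holds and both rankings are asymptotically wrong. We therefore state the missing requirement as condition (C4). It holds whenever their moment bound does, and whenever the number of time points grows faster than logarithmically. For Gaussian noise and a fixed positive smoothing parameter it holds at every growth rate (Proposition~\ref{prop:density}).

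\section*{Discussion}

Several ingredients come from \citet{pbp}. Integrating the derivative constraints and comparing the smoother with a vertical shift of itself appear in their Lemmas~5 and~6. Perturbing the true curve to satisfy the constraints is the idea of their Lemma~3. Removing a smooth trend by differencing neighbouring observations is standard in variance estimation \citep{rice,gasser}.

The simplification lies in the lower bound modulo constants and in the counting step. Together they remove the local separation argument (their Lemma~2), the sub-Gaussian triangular arrays (Lemma~4), the auxiliary third smoother (Lemma~5) and the limit of the misspecified fit (Lemma~6). The probabilistic tools that remain are the law of large numbers and the inequalities of Markov and Hoeffding.

\section*{Methods}

We describe the version of the procedure to which the theorem of \citet{pbp} refers.

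\subsection*{Data format}
There are $m$ experiments $e_1,\dots,e_m$ with $R_n$ repetitions each, where $m$ is fixed and $n=mR_n\to\infty$. The repetitions in $e_k$ share a target trajectory $Y^{(e_k)}$ and a continuous predictor trajectory $\X^{(e_k)}:[0,1]\to\R^d$. Measurements are taken at $L=L_n\to\infty$ points $t_1<\dots<t_L$ of $[0,1]$ with spacing $1/L$. Repetition $i\in e_k$ provides measured predictors $\widetilde\X^{(i)}_{t_\ell}$ and responses $\widetilde Y^{(i)}_{t_\ell}=Y^{(e_k)}_{t_\ell}+\eps^{(i)}_{t_\ell}$. As in the original analysis, the joint law of the data and the fits of a repetition depends only on its experiment. We omit superscripts when discussing a single repetition.

For a function $u$ on the grid, put
\[
\norm{u}\coloneqq\Big(\frac1L\sum_{\ell=1}^L u(t_\ell)^2\Big)^{1/2},
\qquad
\sd(u)\coloneqq\min_{b\in\R}\norm{u-b}.
\]
The empirical standard deviation $\sd$ is a seminorm that vanishes on constants, and $\sd(u)\le\norm{u}$.

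\subsection*{Model scoring}
A model is a set of functions $\R^d\to\R$. A function $g$ is \emph{invariant} if $\dot Y^{(e_k)}_t=g(\X^{(e_k)}_t)$ for all $k$ and all times $t$ in all the grids. A model is invariant if it contains such a function.

Let $\mathcal H_C$ consist of the functions $y$ on $[0,1]$ with $\abs{y}\le C$, $\abs{\dot y}\le C$ and $C$-Lipschitz derivative. Thus the bound $\abs{\ddot y}\le C$ is read almost everywhere, so that the minima below are attained. For a smoothing parameter $\lambda\ge0$, which may depend on $n$ and on the data, consider the criterion
\begin{equation}\label{eq:crit}
L\,\norm{\widetilde Y-y}^2+\lambda\int_0^1\ddot y(s)^2\,ds .
\end{equation}
Steps (M1) and (M2) of the procedure fix a finite collection $\mathcal M$ of models. Each $M\in\mathcal M$ is then scored as follows.
\begin{enumerate}[label=(M\arabic*),start=3]
\item For each repetition, let $\hat y_a$ minimize [\ref{eq:crit}] over $\mathcal H_C$.
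\item Estimate the dynamics by a function $\hat g_n\in M$.
\item For each repetition, let $\hat y_b$ minimize [\ref{eq:crit}] over those $y\in\mathcal H_C$ with $\dot y(t_\ell)=\hat g_n(\widetilde\X_{t_\ell})$ for all $\ell$.
\item With $A\coloneqq\norm{\widetilde Y-\hat y_a}$ and $B\coloneqq\norm{\widetilde Y-\hat y_b}$, set
\[
Q\coloneqq\frac{\abs{B^2-A^2}}{A^2},
\qquad
T_n(M)\coloneqq\frac1n\sum_{i=1}^nQ^{(i)} .
\]
\end{enumerate}
In the original notation $A^2=\operatorname{RSS}_a$ and $B^2=\operatorname{RSS}_b$. The original definition gives $Q$ no value if $A=0$ or if the constraints in (M5) cannot be met. In these cases we put $Q\coloneqq1$; any positive constant would do. Since $\abs{B-A}\le\norm{\hat y_b-\hat y_a}\le2C$, we always have
\begin{equation}\label{eq:Qbound}
0\le Q\le(1+2C/A)^2 .
\end{equation}
Finally, $\RA_n$ is the proportion of non-invariant models whose score is at least the largest score of an invariant model. It is set to $1$ if either kind of model is absent.

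\subsection*{Variable ranking}
A model \emph{depends on} $j$ if one of its functions is not constant in the $j$th argument. Let $K$ be the number of invariant models in $\mathcal M$. The score $s_j^n$ of variable $j$ is the fraction of the $K$ lowest-scoring models that depend on $j$.

\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Information}\end{center}

\section{Consistency result and proof}\label{sec:main}

\subsection{Consistency of the rankings}

Conditions (C1)--(C3) are those of \citet{pbp}. The limits are required for a repetition from each experiment.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Smoothing:} $\E\big(\sup_t(\hat y_a(t)-Y_t)^2\big)\to0$.
\item \textbf{Estimation:} For each $M\in\mathcal M$,
\[
L\,\delta_n\toP0,
\qquad\text{where}\quad
\delta_n\coloneqq\max_\ell\,\abs{\hat g_n(\widetilde\X_{t_\ell})-h(t_\ell)}.
\]
Here $h(t)=\dot Y_t$ if $M$ is invariant. Otherwise $h(t)=g(\X_t)$ for a smooth $g\in M$ that is the same for all $n$ and all experiments.
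\item \textbf{Uniqueness:} The models in $\mathcal M$ contain exactly one invariant function $g^*$. Writing $S^*$ for the set of variables on which $g^*$ depends, one of the invariant models uses only the variables in $S^*$.
\item \textbf{Denominators:} At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $L_n/\log n\to\infty$;
\item $\limsup_n\E(Q^2)<\infty$ for every invariant model.
\end{enumerate}
\end{enumerate}
The second sentence of (C3) spells out how the original proof reads that condition, as it counts $(S^*,g^*)$ among the invariant models. This reading is needed only for the statement about $j\notin S^*$, which would otherwise fail for a collection consisting of one model with a superfluous variable. Condition (C4)(b) is the moment bound used in the original proof.

\begin{theorem}[rank consistency]\label{thm:main}
Suppose that the noise variables in experiment $e_k$ are i.i.d.\ from a fixed law with mean zero and variance $\sigma_k^2\in(0,\infty)$. Let all target trajectories lie in $\mathcal H_c$, and take any $C>c$, such as the original choice $C=c+16$. Under \textup{(C1)}, \textup{(C2)} and \textup{(C4)},
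\[
\lim_{n\to\infty}\E(\RA_n)=1 .
\]
If \textup{(C3)} holds as well, then
\[
\lim_{n\to\infty}\E(s_j^n)=1\quad\text{for }j\in S^*,
\qquad
\lim_{n\to\infty}\E(s_j^n)\le\frac{K-1}{K}\quad\text{for }j\notin S^* .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Intermediate results}

Both lemmas concern one repetition, with noise and target as in the theorem, and neither uses (C1)--(C4). The first is deterministic.

\begin{lemma}\label{lem:shift}
Let $h$ be continuous and put $F(t)\coloneqq\int_0^t(h(s)-\dot Y_s)\,ds$. If $\hat y_b$ exists and $\sup_t\abs{\dot{\hat y}_b(t)-h(t)}\le\eta$, then
\[
B\ge\sd(\eps-F)-\eta .
\]
If moreover $h=\dot Y$ and $\eta\le C-c$, then $B\le\norm{\eps}+\eta$.
\end{lemma}

\begin{proof}
Let $y\coloneqq\hat y_b-\hat y_b(0)+Y_0$. The function $y-Y-F$ vanishes at $0$ and has derivative $\dot{\hat y}_b-h$, so $\abs{y-Y-F}\le\eta$ on $[0,1]$. Since $\sd$ ignores constants,
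\[
B\ge\sd(\widetilde Y-\hat y_b)=\sd(\widetilde Y-y)\ge\sd(\eps-F)-\eta .
\]
In the second case $F=0$ and $\abs{y}\le c+\eta\le C$. As $y$ has the same derivatives as $\hat y_b$, it is admissible in (M5) and pays the same penalty. Hence $B\le\norm{\widetilde Y-y}\le\norm{\eps}+\eta$.
\end{proof}

The second lemma enters the proof only under (C4)(a).

\begin{lemma}\label{lem:denominator}
There are constants $\tau,\beta>0$ such that $\prob(A<\tau)\le e^{-\beta L}$ in every experiment, for all large $L$.
\end{lemma}

\begin{proof}
The noise laws are nondegenerate, so there is $p>0$ with $\prob(\abs{\eps_{t_1}-\eps_{t_2}}\ge2p)\ge2p$ in every experiment. Form $N=\lfloor L/2\rfloor\ge L/3$ disjoint pairs of adjacent grid points. A sum of $N$ independent indicators falls short of its mean by $pN$ or more with probability at most $e^{-2p^2N}$ \citep{hoeffding}. Outside such an event, the two noise values differ by at least $2p$ in at least $pN$ pairs. Across a pair, $\hat y_a-Y$ changes by at most $2C/L\le p$. In each of these pairs the two residuals therefore differ by at least $p$, and their squares sum to at least $p^2/2$. This gives $A^2\ge p^3/6$.
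\end{proof}

\subsubsection{Proof of theorem}

\begin{proof}
We reduce the theorem to two claims.

\smallskip
\noindent\textbf{Claim 1:} If $M$ is invariant, then $T_n(M)\toP0$.

\smallskip
\noindent\textbf{Claim 2:} If $M$ is not invariant, then $\prob\big(T_n(M)\ge\gamma/(2m)\big)\to1$ for some $\gamma>0$.

\smallskip
Since $\mathcal M$ is finite, the claims imply that, with probability tending to one, every invariant model scores strictly below every non-invariant one. On that event $\RA_n=1$ and $s_j^n=K_j/K$, where $K_j$ is the number of invariant models that depend on $j$. Both quantities lie in $[0,1]$, so their expectations converge to these values. Under (C3) every invariant model contains $g^*$, which gives $K_j=K$ for $j\in S^*$. One of them uses no other variable, which gives $K_j\le K-1$ for $j\notin S^*$.

To prove the claims, fix $M$ and a repetition from an experiment $e_k$. Take $h$ from (C2), let $\omega$ be its modulus of continuity, and define $F$ as in Lemma~\ref{lem:shift}. Every $t$ lies within $1/L$ of a grid point. Whenever $\hat y_b$ exists, Lemma~\ref{lem:shift} therefore applies with
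\begin{equation}\label{eq:eta}
\eta_n\coloneqq\delta_n+C/L+\omega(1/L)\toP0 .
\end{equation}
We also have
\begin{equation}\label{eq:limits}
\norm{\eps}\toP\sigma_k,
\qquad
A\toP\sigma_k,
\qquad
\sd(\eps-F)^2\toP\sigma_k^2+v,
\end{equation}
where $v\coloneqq\int_0^1F^2-(\int_0^1F)^2$. The first limit is the law of large numbers. The second follows from (C1), because $\abs{A-\norm{\eps}}\le\norm{\hat y_a-Y}$. For the third, let $\bar F$ be the mean of $F$ over the grid and expand
\[
\sd(\eps-F)^2=\sd(\eps)^2+\sd(F)^2-\frac2L\sum_{\ell=1}^L\eps_{t_\ell}\big(F(t_\ell)-\bar F\big).
\]
The first two terms tend to $\sigma_k^2$ and $v$. Since $F$ is deterministic, the last has mean zero and variance $4\sigma_k^2\sd(F)^2/L\to0$.

\medskip
\noindent\textbf{Proof of Claim 1:} Here $h=\dot Y$ and $F=0$. Let $u$ interpolate the errors $\hat g_n(\widetilde\X_{t_\ell})-\dot Y_{t_\ell}$ linearly, and extend it by constants outside $[t_1,t_L]$. The function $t\mapsto Y_t+\int_0^tu$ meets the derivative constraints and lies in $\mathcal H_{c+2L\delta_n}$. By (C2), $\hat y_b$ thus exists with probability tending to one. By Lemma~\ref{lem:shift} and [\ref{eq:eta}], with probability tending to one,
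\[
\sd(\eps)-\eta_n\le B\le\norm{\eps}+\eta_n .
\]
Both bounds and $A$ tend to $\sigma_k>0$ by [\ref{eq:limits}], so $Q\toP0$ in each experiment.

Under (C4)(a) take $\tau$ from Lemma~\ref{lem:denominator}, and under (C4)(b) take $\tau=0$. Then $Q\,\mathbf 1_{\{A\ge\tau\}}$ has bounded second moments for large $n$, by [\ref{eq:Qbound}] in the first case and by assumption in the second. As it tends to zero in probability, it also tends to zero in mean. There are only $m$ experiments, so
\[
\E\Big(\frac1n\sum_{i=1}^nQ^{(i)}\mathbf 1_{\{A^{(i)}\ge\tau\}}\Big)\to0 .
\]
In case (b) this average is $T_n(M)$. In case (a) it differs from $T_n(M)$ with probability at most $ne^{-\beta L_n}\to0$. This proves Claim~1.

\medskip
\noindent\textbf{Proof of Claim 2:} The function $g\in M$ from (C2) is not invariant. We can therefore choose $k$ such that $\dot F(t)=g(\X_t)-\dot Y_t$ does not vanish identically. Then $F$ is not constant, and $v>0$. Put $\gamma\coloneqq\frac12\min\{1,v/\sigma_k^2\}$. Either $Q=1$ by convention, or Lemma~\ref{lem:shift} gives
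\[
Q\ge\frac{\big(\sd(\eps-F)-\eta_n\big)_+^2}{A^2}-1 .
\]
The right-hand side tends to $v/\sigma_k^2$ in probability by [\ref{eq:eta}] and [\ref{eq:limits}], so $\prob(Q<\gamma)\to0$. By Markov's inequality, the probability that more than half of the repetitions in $e_k$ have $Q^{(i)}<\gamma$ is at most $2\,\prob(Q<\gamma)$. Outside this event $T_n(M)\ge\gamma R_n/(2n)=\gamma/(2m)$, because all terms of the score are nonnegative. This proves Claim~2 and the theorem.
\end{proof}

\section{The role of condition (C4)}\label{sec:C4}

We show that (C4) is automatic for the usual noise laws, and that it cannot be deleted in general. Both facts hold because a very small residual forces the data to be nearly linear.

\begin{lemma}\label{lem:line}
If $\lambda>0$, the tangent line $w$ of $\hat y_a$ at $0$ satisfies $\norm{\widetilde Y-w}\le\rho\coloneqq A+\sqrt{CLA/\lambda}$.
\end{lemma}

\begin{proof}
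Let $J\coloneqq\int_0^1\ddot{\hat y}_a(s)^2\,ds$. The functions $(1-s)\hat y_a$ with $s\in[0,1]$ lie in $\mathcal H_C$, so the derivative of [\ref{eq:crit}] along this segment is nonnegative at $s=0$. That is,
\[
\lambda J\le\sum_{\ell=1}^L\big(\widetilde Y_{t_\ell}-\hat y_a(t_\ell)\big)\hat y_a(t_\ell)\le CLA .
\]
The Cauchy--Schwarz inequality gives $\abs{\hat y_a-w}\le\sqrt J$ on $[0,1]$, and the lemma follows.
\end{proof}

\subsection{Noise with a bounded density}

\begin{proposition}\label{prop:density}
Let the noise and the targets be as in Theorem~\ref{thm:main}. If each noise law has a bounded density and $\lambda\ge L^{-q}$ for a fixed $q\ge0$, then \textup{(C4)(b)} holds, however slowly $L_n$ grows.
\end{proposition}

\begin{proof}
Second differences vanish on lines. By Lemma~\ref{lem:line}, on the event $\{A\le s\}$ with $s\le1$, each second difference of the data has absolute value at most
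\[
4\sqrt L\,\rho\le4\sqrt L\,\big(1+\sqrt{CL^{1+q}}\big)\sqrt s .
\]
For $L\ge51$, take $17$ disjoint triples of consecutive grid points. Their second differences are independent, and their densities obey the same bound as the noise density. Hence $\prob(A\le s)\le L^rs^{17/2}$ for some constant $r$, and integration gives $\E(A^{-8})\le1+16L^r$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:denominator}, for large $L$,
\[
\E(A^{-4})\le\tau^{-4}+(1+16L^r)^{1/2}e^{-\beta L/2}.
\]
This is bounded, and [\ref{eq:Qbound}] completes the proof.
\end{proof}

\subsection{A counterexample without (C4)}

Besides (C1)--(C3), the printed theorem assumes that an invariant function exists, that the target has two bounded derivatives, and that the noise is i.i.d., symmetric and sub-Gaussian. It also assumes that $\{t\mapsto g(\X_t)\mid g\in M\}$ is closed in the supremum norm for each non-invariant $M$. It places no restriction on how slowly $L_n$ grows.

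\begin{proposition}\label{prop:counter}
There is an instance satisfying all these hypotheses, with $S^*=\{1\}$, in which $\E(\RA_n)\to0$ and $\E(s_1^n)\to0$. In this instance all fits exist and $A>0$ almost surely, so the convention $Q=1$ plays no part.
\end{proposition}

\begin{proof}
Take $m=d=1$, $\lambda=1$, $c=2$, $C=18$ and $t_\ell=(\ell-\frac12)/L$. Let $Y_t=(t-\frac12)^2$, and let the predictor $X_t=2t-1$ be measured exactly. The collection consists of the invariant model $M_1=\{x\mapsto x\}$ and the non-invariant model $M_0=\{x\mapsto0\}$. All noise variables are independent copies of
\[
\xi\,\big(V+e^{-1/U}\big),
\]
where $\xi$, $U$ and $V$ are independent, $\xi$ is a fair sign, $U$ is uniform on $(0,1)$, and $V$ takes values in $\mathbb Q\cap[0,1]$, each with positive probability. This law is symmetric, is supported in $[-2,2]$ and has a density. Conditions (C2) and (C3) and closedness are immediate, and the functions $Y$ and $0$ satisfy the respective constraints in (M5). By Lemma~\ref{lem:line}, $A=0$ would put the data on a line, which has probability zero for $L\ge3$.

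\smallskip
\noindent\textbf{Condition (C1) holds whenever $L_n\to\infty$.}
The function $f=\hat y_a-Y$ is bounded by $2C$ and is $2C$-Lipschitz. Comparing $\hat y_a$ with $Y$ in [\ref{eq:crit}] and summing by parts,
\[
L\norm{f}^2\le4+2\sum_\ell\eps_{t_\ell}f(t_\ell)\le4+8C\max_\ell\,\abs{\eps_{t_1}+\dots+\eps_{t_\ell}} .
\]
The maximum is $O_\prob(\sqrt L)$ by Kolmogorov's inequality, so $\norm{f}\toP0$. The Lipschitz bound gives $\sup\abs{f}\toP0$, and boundedness gives (C1).

\smallskip
\noindent\textbf{For fixed $L$, $\E(A^{-2})=\infty$.}
The values $Y_{t_\ell}$ are rational. For $u\in(0,1)$, the event that $\xi_\ell=-1$, $V_\ell=Y_{t_\ell}$ and $U_\ell\le u$ for all $\ell$ thus has probability $p_Lu^L$ with $p_L>0$. On this event $\abs{\widetilde Y_{t_\ell}}\le e^{-1/u}$ for all $\ell$, and comparison with $y=0$ gives $A\le e^{-1/u}$. Hence $\E(A^{-2})\ge p_Lu^Le^{2/u}$, which is unbounded as $u\downarrow0$.

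\smallskip
\noindent\textbf{Small denominators favour $M_0$.}
Write $B_1,Q_1$ and $B_0,Q_0$ for the quantities belonging to the two models, and take $w$ and $\rho$ from Lemma~\ref{lem:line}. Lemma~\ref{lem:shift} applies to $M_1$ with $F=0$ and $\eta=20/L$. For $M_0$, the mean of the data is an admissible constant function with no penalty. Therefore
\[
B_1\ge\sd(w-Y)-\rho-20/L,
\qquad
B_0\le\sd(\widetilde Y)\le\sd(w)+\rho .
\]
Symmetry about $t=\frac12$ gives $\sd(w-Y)^2=\sd(w)^2+\sd(Y)^2$. Since $\sd(w)\le C$ and $\sd(Y)^2\to1/180$, there are $\kappa>0$ and $L_0\ge3$ such that
\[
B_1-B_0\ge\sqrt{C^2+\sd(Y)^2}-C-20/L-2\rho\ge2\kappa-2\rho
\qquad\text{for }L\ge L_0 .
\]
Fix such an $L$, and choose $a>0$ so that $A\le a$ implies $\rho\le\kappa/2$. On $\{A\le a\}$ we obtain
\[
Q_1-Q_0\ge\frac{B_1^2-B_0^2}{A^2}-2\ge\frac{\kappa^2}{A^2}-2 .
\]
On $\{A>a\}$ the difference is bounded, by [\ref{eq:Qbound}]. So $Q_1-Q_0$ is bounded below and has expectation $+\infty$.

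\smallskip
\noindent\textbf{Choice of $L_n$.}
For each fixed $L\ge L_0$ the repetitions are i.i.d., and the law of large numbers gives $T_n(M_1)-T_n(M_0)\to+\infty$ almost surely. Choose strictly increasing integers $n_L$ such that, with $L$ time points, $\prob(T_n(M_1)>T_n(M_0))\ge1-1/L$ for all $n\ge n_L$. Set $L_n\coloneqq L$ for $n_L\le n<n_{L+1}$. Then $L_n\to\infty$, and with probability tending to one $M_0$ has the strictly smaller score. On that event $\RA_n=0$ and $s_1^n=0$.
\end{proof}

\end{document}
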